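# Mean Distance Governs the Dimension-free, Affine-Invariant Communication Complexity of Decentralized Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of the centralized Frank-Wolfe (`FW`) method hold in every norm at once. Decentralized variants such as `DVRGTFW` are analyzed in the Euclidean norm, where the spectral gap of the network bounds their communication. We determine how far such bounds can be improved or extended.

Let each local function be $L$-smooth, let the feasible set have diameter $D$, let the initial suboptimality be at most $LD^2$, and put $\kappa=LD^2/\varepsilon$. Take any connected network of $m$ agents, with diameter $\Delta$ and mean pairwise distance $\mu$. For arbitrary norms and small enough $\varepsilon$, the optimal number of rounds is $\Theta(\Delta+\mu\kappa)$ in the convex case and $\Theta(\mu\kappa^2)$ for the non-convex `FW` gap. If the norm is Euclidean but not disclosed, at most a factor $\mathcal O(\log m)$ can be saved. On vertex-transitive networks we also find the complexity for the undisclosed norms generated by any Banach space: gradient tracking with the best linear multi-consensus is optimal up to a universal constant.

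The lower bounds use exponentially large dimension. They hold for all randomized algorithms, with arbitrary messages, that make a dimension-independent number of oracle calls in a bounded enlargement of the feasible set.

## 1 Introduction

When data are spread over a network without a server, communication is often the main cost of optimization. We consider $m$ agents on a connected graph that solve

$$\min_{x\in\mathcal X} f(x)=\frac1m\sum_{i=1}^m f_i(x), \tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is convex and compact and only agent $i$ can evaluate $f_i$.

Wai et al. (2017) brought `FW` to this setting. The algorithm `DVRGTFW` (Anonymous, n.d.) combines it with variance reduction, gradient tracking and accelerated multi-consensus. To leading order it takes $\kappa$ iterations in the convex case and $\kappa^2$ in the non-convex case. Each iteration costs $\mathcal O(\gamma^{-1/2})$ rounds, where $\gamma=1-\lambda_2(W)$ is the spectral gap of the gossip matrix. Its authors compare this with the lower bound of Lu & De Sa (2021), which concerns unconstrained problems on worst-case networks.

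The iterations of `DVRGTFW` use only gradients, linear minimization and linear combinations. They never use the norm, but their analysis does. This raises two questions. Does the communication bound hold in every norm, as centralized `FW` bounds do? And could a different protocol, perhaps a nonlinear one, do better without knowing the norm? Table 1 summarizes our answers.

**Table 1:** Communication rounds as $\varepsilon\to0$, in the model of Section 3.

| Result | Norms | Network | Convex | Non-convex |
|---|---|---|---|---|
| `DVRGTFW` | Euclidean | any | $\mathcal O(\kappa/\sqrt\gamma)$ | $\mathcal O(\kappa^2/\sqrt\gamma)$ |
| Theorems 1(a), 2(a) | all | any | $\Theta(\mu\kappa)$ | $\Theta(\mu\kappa^2)$ |
| Theorems 1(b), 2(b) | $E$-norms, undisclosed | vertex-transitive | $\Theta(R_E\kappa)$ | $\Theta(R_E\kappa^2)$ |
| Theorems 1(c), 2(c) | Euclidean, undisclosed | any | $\Omega(\mu\kappa/\log m)$ | $\Omega(\mu\kappa^2/\log m)$ |

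Notation: $\mu$ = mean distance, $E$ = any Banach space, $R_E$ = rounds that linear gossip needs to contract $E$-valued disagreement.

Our contributions are the following.

- **The complexity on every network.** For guarantees valid in all norms, the price of an iteration is the mean distance. The lower bound already holds on the simplex with the $\ell_1$ norm. In particular, the $\gamma^{-1/2}$ bound has no affine-invariant extension: the price is $\Theta(1/\gamma)$ on hypercubes and $\Theta(\log m)$ on bounded-degree expanders.
- **Optimality of linear multi-consensus.** On a vertex-transitive network with an undisclosed norm, no algorithm in our model beats the full-gradient template of `DVRGTFW`, equipped with the best mixing matrix, by more than a constant factor. For undisclosed Euclidean norms on rings and hypercubes, the leading terms of both `DVRGTFW` communication bounds are optimal, including the factor $L^2$.

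## 2 Related Work

**Communication Lower Bounds.** Arjevani & Shamir (2015) split a chain-structured function between two machines. Scaman et al. (2017) and Lu & De Sa (2021) place the two halves far apart and obtain $\gamma^{-1/2}$ on worst-case graphs. Scaman et al. also obtain the diameter on every graph when only the global function's smoothness is bounded. Kovalev et al. (2026) and Yarmoshik & Klimenko (2026) gain a logarithmic factor from expanders when local and global constants differ. An averaged distance appears in the bound of Colin et al. (2026) for nonsmooth pairwise objectives. These results are Euclidean. We keep every local function $L$-smooth, impose no span condition, and combine all distance scales of a given graph.

**Affine Invariance and Hard Instances.** Norm-independent `FW` rates are due to Jaggi (2013) and Lacoste-Julien (2016). Guzmán & Nemirovski (2015) show that the convex rate is nearly optimal in $\ell_\infty$ geometry. Our instance starts from the simplex quadratic of Jaggi (2013) and Lan (2013). To handle randomized algorithms we use flat regions, as in Woodworth & Srebro (2016), and random layers of decreasing size, as in Balkanski & Singer (2018).

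**Delays and Vector-valued Gossip.** Pipelining stale gradients along a tree is an idea of Agarwal & Duchi (2011). Averaging operators with Banach-space values are studied by Pisier (2010) and Mendel & Naor (2014). The duality between their norms and matrix factorizations is classical. Our step is to turn the dual certificate into a lower bound against nonlinear algorithms.

## 3 Notation and Assumptions

The network $G$ is a connected undirected graph on $[m]$, with $m\ge2$ and diameter $\Delta$. Define

$$\mu=\frac1{m^2}\sum_{i,j}\operatorname{dist}(i,j)\in[\tfrac12,\Delta],\qquad \psi(\tau)=\frac1{m^2}\sum_{i,j}\min\Big\{1,\frac{\operatorname{dist}(i,j)}\tau\Big\}.$$

We write $J=\mathbf 1\mathbf 1^\top/m$, $f^*=\min_{\mathcal X}f$ and $\operatorname{gap}(x)=\max_{z\in\mathcal X}\langle\nabla f(x),x-z\rangle$. For $\mathbf x=(x_1,\dots,x_m)$ in a normed space, $\bar x$ is the mean and $|\mathbf x|=(\frac1m\sum_i\|x_i\|^2)^{1/2}$. We put $\nabla\mathbf f(\mathbf x)=(\nabla f_i(x_i))_i$. The assumptions refer to a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$.

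**Assumption 1** (convex case only). *The function $f$ is convex.*

**Assumption 2.** *For all $i$ and all $x,y\in\mathbb R^d$, $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$.*

**Assumption 3.** *The set $\mathcal X$ is convex and compact with diameter at most $D$. The starting point $x_0\in\mathcal X$ satisfies $f(x_0)-f^*\le LD^2$.*

Our lower bounds cover local finite sums, by taking all summands of $f_i$ equal.

**Geometries.** Let $E\ne\{0\}$ be a real Banach space. An *$E$-norm* is a norm of the form $\|x\|^2=\sum_l\|T_lx\|_E^2$, with finitely many linear maps $T_l:\mathbb R^d\to E$. The choice $E=\mathbb R$ gives all Euclidean norms, and these are $E$-norms for every $E$. The choice $E=\ell_\infty$ gives all norms.

**Algorithms.** An *$S$-round algorithm with budget $Q$* runs in phases $0,\dots,S$.

- All agents know $G,E,L,D,\mathcal X,x_0$ and a shared random seed. They are not told the norm.
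- Between consecutive phases, neighbors exchange arbitrary messages.
- Within phases, agent $i$ computes freely and adaptively queries $(f_i,\nabla f_i)$, at most $Q$ times in total. In phase $S$ it outputs a point.
- All queries and outputs lie in $\mathcal X+Q(\mathcal X-\mathcal X)$. The result is the mean $\bar x$ of the outputs, which must lie in $\mathcal X$.

Projections and linear minimizations are therefore free. Define

$$\mathrm{Err}^{\rm c}_E(S)=\inf\sup\frac{\mathbb E[f(\bar x)-f^*]}{LD^2},\qquad \mathrm{Err}^{\rm nc}_E(S)=\inf\sup\frac{\mathbb E[\operatorname{gap}(\bar x)]}{LD^2}.$$

The infimum is over all finite $Q$ and all such algorithms. The supremum is over all dimensions and all instances that satisfy the assumptions for some $E$-norm. By scaling, neither quantity depends on $L$ or $D$.

A method that commutes with linear changes of variables and has a guarantee in the standard Euclidean norm has it in every Euclidean norm. The iterations of `DVRGTFW` are of this kind, so $E=\mathbb R$ is its setting.

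**Mixing radius.** For an $m\times m$ matrix $N$, let $\|N\|_E$ be its operator norm on $(E^m,|\cdot|)$. The matrix has *range* $R$ if $N_{ij}=0$ whenever $\operatorname{dist}(i,j)>R$; it can then be applied in $R$ rounds. Let $R_E$ be the least range of a matrix $P$ with

$$P\mathbf 1=P^\top\mathbf 1=\mathbf 1,\qquad\|P-J\|_E\le\tfrac14. \tag{2}$$

Since $J$ satisfies (2) and the identity does not, $1\le R_E\le\Delta$. For a symmetric gossip matrix, Chebyshev acceleration gives $R_{\mathbb R}=\mathcal O(\gamma^{-1/2})$ (Scaman et al., 2017).

## 4 Method

Two simple algorithms attain the upper bounds. The first never waits for distant agents after start-up.

**Algorithm 1: Pipelined `FW`** (root $o$, steps $\eta_t$)

1. In $\Delta$ rounds, send every $\nabla f_j(x_0)$ to $o$.
2. For $t=0,\dots,T-1$, using one round each, the root computes
$$y_t=\frac1m\sum_j\nabla f_j\big(x_{\max\{0,\,t-2\operatorname{dist}(o,j)\}}\big),\quad d_t\in\arg\min_{z\in\mathcal X}\langle y_t,z\rangle,\quad x_{t+1}=x_t+\eta_t(d_t-x_t).$$
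In each round, iterates move one edge down a shortest-path tree and gradients move one edge up.

The second is `DVRGTFW` with full local gradients and a general mixing matrix.

**Algorithm 2: Gradient-tracking `FW`** ($P$ of range $R_E$ satisfying (2), steps $\eta_t$)

1. Set $\mathbf x_0=\mathbf 1x_0$. In $\Delta$ rounds, compute $\mathbf y_0=\mathbf 1\nabla f(x_0)$.
2. For $t=0,\dots,T-1$, choose $d_{i,t}\in\arg\min_{z\in\mathcal X}\langle y_{i,t},z\rangle$ and set
$$\mathbf x_{t+1}=P\big(\mathbf x_t+\eta_t(\mathbf d_t-\mathbf x_t)\big),\qquad \mathbf y_{t+1}=P^\top\big(\mathbf y_t+\nabla\mathbf f(\mathbf x_{t+1})-\nabla\mathbf f(\mathbf x_t)\big).$$

Both return the (mean) iterate with index $T$ in the convex case, and with a uniformly random index below $T$ otherwise. Another $\Delta$ rounds deliver it to all agents.

For the lower bounds, we split the vertices of a large simplex into hidden levels, each much smaller than the one before. A good solution needs mass on late levels. Each level is divided into types. For every agent, some type is invisible to all nearby agents, and the later levels are lost among the vertices of that type. Passing a level therefore requires information from far away.

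**Remark 1.** *We optimize communication only. Neither algorithm attempts the sample savings of `DVRGTFW`.*

## 5 Complexity Analysis

All implied constants in this section are universal, and $\kappa_0$ is a sufficiently large universal constant.

### 5.1 Convex case

**Theorem 1.** *Under Assumptions 1, 2 and 3, let $S\ge4\Delta$.*

*(a) On every network, $\mathrm{Err}^{\rm c}_{\ell_\infty}(S)=\Theta(\mu/S)$. The lower bound holds even if the agents know that $\mathcal X$ is a simplex and the norm is $\ell_1$.*

*(b) On every vertex-transitive network and for every $E$, $\mathrm{Err}^{\rm c}_E(S)=\Theta(R_E/S)$.*

*(c) On every network and for every $E$, $\mathrm{Err}^{\rm c}_E(S)=\Omega(\mu/(S\log m))$.*

The proof is in Appendix C. Its hard instances have convex local functions. The error is non-increasing in $S$, and it is at least $1/2$ for $S<\Delta/2$ by Lemma 4. Solving for $S$ gives the following.

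**Corollary 1.** *For $\kappa\ge\kappa_0$, the optimal number of rounds in the three cases is $\Theta(\Delta+\mu\kappa)$, $\Theta(\Delta+R_E\kappa)$ and $\Omega(\Delta+\mu\kappa/\log m)$.*

**Remark 2.** *Our instances have $\log d=\mathcal O(S\log(mQS))$. Exponential dimension is needed for the simplex statement in (a), since $\mathcal O(\sqrt{\kappa\log d})$ global gradients suffice there (Nesterov, 2005). Hiding the norm is needed in (b) and (c), since a disclosed Euclidean norm allows acceleration.*

### 5.2 Non-convex case

**Theorem 2.** *Under Assumptions 2 and 3, let $S\ge4\Delta$.*

*(a) On every network,*
$$\mathrm{Err}^{\rm nc}_{\ell_\infty}(S)=\Theta\Big(\min_{\tau\ge1}\Big\{\frac\tau S+\psi(\tau)\Big\}\Big).$$
*This is $\Theta(\sqrt{\mu/S})$ if also $S\ge\Delta^2/\mu$. The lower bound holds on the simplex with the disclosed $\ell_1$ norm.*

*(b) On every vertex-transitive network and for every $E$, $\mathrm{Err}^{\rm nc}_E(S)=\Theta(\sqrt{R_E/S})$.*

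*(c) On every network and for every $E$, if also $S\ge m\Delta$, then $\mathrm{Err}^{\rm nc}_E(S)=\Omega(\sqrt{\mu/(S\log m)})$.*

The proof is in Appendix D.

**Corollary 2.** *The optimal number of rounds is $\Theta(\mu\kappa^2)$ in case (a) when $\kappa\ge\kappa_0\Delta/\mu$. It is $\Theta(\Delta+R_E\kappa^2)$ in case (b) when $\kappa\ge\kappa_0$. It is $\Omega(\mu\kappa^2/\log m)$ in case (c) when $\kappa$ is large enough in terms of $G$.*

**Remark 3.** *The truncation in $\psi$ reflects a real saving at low accuracy. A remote group holding much less than a $1/\kappa$ fraction of the agents needs to be consulted only once.*

## 6 Examples

**Table 2:** Order of the optimal coefficient of $\kappa$ (convex) or $\kappa^2$ (non-convex) as $\varepsilon\to0$. In the first three rows, $W$ is the lazy random walk.

| Network | $\gamma^{-1/2}$ | Undisclosed Euclidean norm | All norms |
|---|---|---|---|
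| Ring | $m$ | $m$ | $m$ |
| Hypercube $\{0,1\}^k$ | $\sqrt k$ | $\sqrt k$ | $k$ |
| Bounded-degree vertex-transitive expander | $1$ | $1$ | $\log m$ |
| Clique with a pendant path of length $\lfloor\sqrt m\rfloor$ | $\Omega(\sqrt m)$ | $\mathcal O(1)$ | $\mathcal O(1)$ |

### 6.1 Rings and hypercubes

Suppose that $B$ and $B'$ each contain more than $m/4$ agents. If $P$ has range below $\operatorname{dist}(B,B')$, then $P\mathbf 1_B$ vanishes on $B'$, so $\|P-J\|_{\mathbb R}\ge\sqrt{|B||B'|}/m>1/4$. Hence $R_{\mathbb R}\ge\operatorname{dist}(B,B')$.

Opposite arcs give $R_{\mathbb R}=\Omega(m)$ on the ring. The two tails of the Hamming weight give $R_{\mathbb R}=\Omega(\sqrt k)$ on the hypercube, by the central limit theorem. Both match $\gamma^{-1/2}$. On the hypercube, however, $\mu=k/2=1/(2\gamma)$.

### 6.2 Expanders

On the expanders of Table 2, for $1<p<\infty$ and $p^*=\max\{p,p/(p-1)\}$,

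$$R_{\ell_p}=\Theta(\min\{p^*,\log m\}).$$

The constants depend on the degree and the gap. This parallels the dependence on $p$ in Matoušek (1997). By transposition it suffices to treat $p\ge2$.

For the upper bound, $\|W^t-J\|_{\ell_2}=(1-\gamma)^t$ and $\|W^t-J\|_{\ell_\infty}\le2$, also over complex scalars. The mixed-norm Riesz–Thorin theorem (Benedek & Panzone, 1961) gives $\|W^t-J\|_{\ell_p}\le2(1-\gamma)^{2t/p}$. Also $R_{\ell_p}\le\Delta=\mathcal O(\log m)$.

For the lower bound, let $P$ satisfy (2) with range $R$. Let $x_i\in\ell_p^m$ be the indicator of the ball of radius $R$ around $i$, and let $v$ be the common size of these balls. Coordinate $j$ of $((P-J)\mathbf x)_j$ is $1-v/m$. Thus $1-v/m\le v^{1/p}/4$, which forces $v\ge\min\{m/2,2^p\}$. Bounded degree gives the claim.

### 6.3 A clique with a path

Here $\mu=\mathcal O(1)$ and $\Delta=\Theta(\sqrt m)$. Using the distance to the clique as a test vector gives $\gamma=\mathcal O(1/m)$ for every symmetric gossip matrix. As $\varepsilon\to0$, Algorithm 1 therefore improves the `DVRGTFW` communication bound by a factor $\Omega(\sqrt m)$, even in the Euclidean norm.

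## 7 Conclusion

For dimension-free guarantees valid in all norms, the mean distance determines the communication cost of (1) at high accuracy. On vertex-transitive networks with an undisclosed norm, linear multi-consensus is optimal in each geometry. On general networks, our bounds for a fixed geometry leave a factor $\log m$. Table 2 shows that both ends of this range occur, so closing it requires a finer graph parameter.

## References

A. Agarwal and J. Duchi. Distributed delayed stochastic optimization. *NeurIPS*, 2011.

Anonymous. A computation and communication efficient projection-free algorithm for decentralized constrained optimization. Manuscript under review, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

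A. Benedek and R. Panzone. The spaces $L^p$, with mixed norm. *Duke Math. J.*, 28, 1961.

I. Colin, A. Bellet, S. Clémençon, and J. Salmon. On gossip algorithms for machine learning with pairwise objectives. arXiv:2603.24128, 2026.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31, 2015.

M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

D. Kovalev, A. Kupavskii, A. Rogozin, and D. Yarmoshik. On the complexity of decentralized optimization via global function parameters. *Uspekhi Mat. Nauk*, 81(3), 2026.

S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46, 1999.

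Y. Lu and C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.

J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 102, 1997.

M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 119, 2014.

Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103, 2005.

G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. *Mem. AMS*, 208, 2010.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

H.-T. Wai, J. Lafond, A. Scaglione, and E. Moulines. Decentralized Frank–Wolfe algorithm for convex and nonconvex problems. *IEEE Trans. Automat. Control*, 62, 2017.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

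D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

## A Technical Lemmas

For Algorithm 1, read $\bar x_t=x_t$, $y_{i,t}=y_t$ and $d_{i,t}=d_t$. Both algorithms then satisfy $\bar x_{t+1}=\bar x_t+\eta_t(\bar d_t-\bar x_t)\in\mathcal X$. Define the gradient error $\xi_t=\frac1m\sum_i\|y_{i,t}-\nabla f(\bar x_t)\|_*$. The first lemma is the standard inexact `FW` analysis.

**Lemma 1.** *If $f$ is convex, $\eta_t=2/(t+2)$ and $\xi_t\le cLD\eta_t$, then $f(\bar x_T)-f^*\le(4c+2)LD^2/(T+2)$ for $T\ge1$. For general $f$, if $\eta_t=\eta\le1$ and $\xi_t\le\xi LD$, then*
$$\frac1T\sum_{t<T}\operatorname{gap}(\bar x_t)\le LD^2\Big(\frac1{\eta T}+\xi+\frac\eta2\Big).$$

*Proof.* For $z\in\mathcal X$, the choice of $d_{i,t}$ gives $\langle\nabla f(\bar x_t),d_{i,t}-z\rangle\le D\|\nabla f(\bar x_t)-y_{i,t}\|_*$. By smoothness,
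$$f(\bar x_{t+1})\le f(\bar x_t)-\eta_t\operatorname{gap}(\bar x_t)+\eta_tD\xi_t+\tfrac12LD^2\eta_t^2.$$
Summing proves the second claim. For the first, $\operatorname{gap}\ge f-f^*$ gives
$$f(\bar x_{t+1})-f^*\le(1-\eta_t)(f(\bar x_t)-f^*)+(c+\tfrac12)LD^2\eta_t^2.$$
Now induct, using $\eta_0=1$ and $(t+1)(t+3)\le(t+2)^2$. □

**Lemma 2.** *In Algorithm 1, if $\eta_t=2/(t+2)$, some root gives $\xi_t\le4\mu LD\eta_t$. If $\eta_t=1/\tau\le1$, some root gives $\xi_t\le2\psi(\tau)LD$. The root depends only on $G$ and $\tau$.*

*Proof.* Put $\rho_j=\operatorname{dist}(o,j)$. Then
$$\xi_t\le\frac{LD}m\sum_j\min\Big\{1,\sum_{t'=\max\{0,t-2\rho_j\}}^{t-1}\eta_{t'}\Big\}.$$
Consider the decreasing steps. If $4\rho_j\le t$, each $\eta_{t'}$ is at most $2\eta_t$. Otherwise $4\rho_j\eta_t\ge(t+1)\eta_t\ge1$. In both cases the minimum is at most $4\rho_j\eta_t$. For constant steps it is at most $2\min\{1,\rho_j/\tau\}$. Averaging these bounds over $o$ shows that a suitable root exists. □

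**Lemma 3.** *In Algorithm 2, if $\eta_t=2/(t+2)$ or $\eta_t=\eta\le1$, then $\xi_t\le3LD\eta_t$ in every $E$-norm for which Assumptions 2 and 3 hold.*

*Proof.* Applying (2) to each map $T_l$ shows that $P-J$ has norm at most $1/4$ for the given $E$-norm. By duality, so does $P^\top-J$ for the dual norm. Let $C_t=|\mathbf x_t-\mathbf 1\bar x_t|$ and $Y_t=|\mathbf y_t-\mathbf 1\bar y_t|$, the latter in the dual norm. Then $C_0=Y_0=0$, and $\eta_{t+1}\le\eta_t\le\frac32\eta_{t+1}$.

From $C_{t+1}\le\frac14(C_t+\eta_tD)$ we get $C_t\le\eta_tD$ by induction. Hence $|\mathbf x_{t+1}-\mathbf x_t|\le C_{t+1}+\eta_tD+C_t\le3\eta_tD$. It follows that $Y_{t+1}\le\frac14(Y_t+3LD\eta_t)$, and so $Y_t\le2LD\eta_t$. Finally, $\bar y_t=\frac1m\sum_i\nabla f_i(x_{i,t})$, which gives $\xi_t\le Y_t+LC_t$. □

**Lemma 4.** *If $S<\Delta/2$, both $\mathrm{Err}^{\rm c}_E(S)$ and $\mathrm{Err}^{\rm nc}_E(S)$ are at least $1/2$.*

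*Proof.* Take $\mathcal X=[0,1]$ and $L=D=1$. Give two agents at distance $\Delta$ the functions $m\zeta x$ and $m(\sigma-\zeta)x$, where $\sigma=\pm1$ and $\zeta$ is uniform on $[0,Z]$. Give the others zero. Then $f=\sigma x$, and both error measures equal $\bar x$ for $\sigma=1$ and $1-\bar x$ for $\sigma=-1$.

Each output depends on the seed and on at most one of $\zeta$ and $\sigma-\zeta$. Flipping $\sigma$ therefore changes its law by at most $2/Z$ in total variation. The outputs are bounded, so the sum of the two expected errors tends to $1$ as $Z\to\infty$. □

## B Important Lemmas Related to the Hard Instances

A *block* consists of integers $r,\Lambda\ge1$, a set $I$ of at most $m$ types, a matrix $M\in[-\Lambda,\Lambda]^{I\times[m]}$, and a probability vector $\nu$ on $[m]$, such that:

- **(B1)** $\sum_j\nu_jM_{\iota j}=1$ for every type $\iota$.
- **(B2)** For every agent $i$, some type $\iota$ has $M_{\iota j}=0$ for all $j$ with $\operatorname{dist}(i,j)<r$.

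These conditions force $r\le\Delta$.

For example, disjoint nonempty sets $B,B'\subset[m]$ define a *two-set block*. Its two rows are $2\cdot\mathbf 1_B$ and $2\cdot\mathbf 1_{B'}$, and $\nu$ is the average of the uniform distributions on $B$ and $B'$. It has $\Lambda=2$ and $r=\lceil\operatorname{dist}(B,B')/2\rceil$. Its *weight* $s=\min\{|B|,|B'|\}/m$ satisfies $ms\nu_j\le1/2$ for all $j$.

Given a block and $S\ge\Delta$, put
$$K_0=1+\lfloor S/r\rfloor\le\frac{2S}r,\qquad K=4\Lambda^2K_0,\qquad\delta=\frac1{4K},\qquad h(u)=\tfrac12(|u|-\delta)_+^2.$$
The function $h$ is convex and $1$-smooth, and both $h$ and $h'$ vanish on $[-\delta,\delta]$.

Let $H\ge2$ be an integer. Partition a set $V$ of the appropriate size uniformly at random into classes $V_{\iota,k}$ of size $H^{K-k}$, for $\iota\in I$ and $k\in[K]$. *Level* $k$ is $V_k=\bigcup_\iota V_{\iota,k}$, and $V_{\ge k}$, $V_{>k}$ denote unions of levels. For $x\in\mathbb R^V$ write $x(U)=\sum_{v\in U}x_v$, and define
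$$u_{j,k}(x)=\sum_\iota M_{\iota j}\,x(V_{\iota,k}),\qquad A_k(x)=x(V_{\ge k}),$$
$$g_j=\sum_{k=1}^Kh(u_{j,k}),\qquad g=\sum_j\nu_jg_j,\qquad\varphi=\frac1K\sum_{k=1}^Kh(A_k).$$

By Cauchy–Schwarz, $g_j$ is $\Lambda^2$-smooth and $\varphi$ is $1$-smooth in any norm satisfying
$$\sum_ku_{j,k}(x)^2\le\Lambda^2\|x\|^2,\qquad\frac1K\sum_kA_k(x)^2\le\|x\|^2. \tag{3}$$
The $\ell_1$ norm satisfies (3). On the simplex, $0\le g_j\le\Lambda^2/2$ and $0\le\varphi\le1/2$.

Call a point $x$ of the simplex *early* if $x(V_{>K_0})\le\delta/\Lambda$. Early points are poor solutions.

**Lemma 5.** *Let $x$ be early. Over the simplex, $g(x)-\min g\ge r/(16S)$. For all $s,w>0$, the `FW` gap of $sg-w\varphi$ at $x$ is at least*
$$\frac1{32}\min\Big\{s,\sqrt{\frac{swr}{8\Lambda^2S}}\Big\}.$$

*Proof.* Put $\lambda_k=x(V_k)$. By (B1), $\sum_j\nu_ju_{j,k}(x)=\lambda_k$. Jensen's inequality and Cauchy–Schwarz give
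$$g(x)\ge\frac12\sum_k(\lambda_k-\delta)_+^2\ge\frac{(1-(K_0+1)\delta)^2}{2K_0}\ge\frac1{4K_0}. \tag{4}$$
Placing mass $1/K$ on one vertex of each level shows that $\min g\le\Lambda^2/(2K)=1/(8K_0)$. This proves the first claim.

For the second, let $z$ be a vertex in level $K$. We have $u_{j,k}(z)=0$ for $k<K$ and $h'(u_{j,K}(x))=0$. Since $uh'(u)\ge2h(u)$, it follows that $\langle\nabla g(x),x-z\rangle\ge2g(x)$. Also $A_k(z)=1$ for all $k$, so
$$-\langle\nabla\varphi(x),x-z\rangle=\frac1K\sum_k(A_k(x)-\delta)_+(1-A_k(x))\ge\frac q{32K},$$
where $q$ is the number of indices with $A_k(x)\in[\frac14,\frac34]$.

The sequence $A_k(x)$ is non-increasing, starts at $1$ and ends below $1/4$. Some $q+1$ consecutive levels therefore carry mass more than $1/2$. On these levels, $\sum(\lambda_k-\delta)_+\ge1/4$. The first inequality of (4) and Cauchy–Schwarz then give $2g(x)\ge1/(16(q+1))$. Thus the gap is at least
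$$\frac s{16(q+1)}+\frac{wq}{32K}\ge\frac1{32}\min\{s,\sqrt{sw/K}\}.$$
For the last step, use the second term if $q\ge\sqrt{sK/w}$. Otherwise use the first, with $q+1\le2\max\{1,\sqrt{sK/w}\}$. Finally, $K\le8\Lambda^2S/r$. □

Next we show that algorithms remain early, even on several blocks at once. Take finitely many blocks, indexed by $\alpha$, with independent partitions. Let $\mathcal X$ be the simplex on $\prod_\alpha V^\alpha$, let $x_0$ be its barycenter, and let $x^\alpha$ be the marginal of $x$ on $V^\alpha$. For deterministic $s_\alpha,w_\alpha\ge0$, set
$$f_j(x)=\sum_\alpha\big[ms_\alpha\nu^\alpha_j\,g^\alpha_j(x^\alpha)-w_\alpha\varphi^\alpha(x^\alpha)\big]. \tag{5}$$
Then $f(x)=\sum_\alpha(s_\alpha g^\alpha-w_\alpha\varphi^\alpha)(x^\alpha)$. The marginals range over the full product of simplices. Hence both the suboptimality and the `FW` gap of $f$ are sums over the blocks.

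**Lemma 6.** *Fix $S$ and $Q$, and let $H$ be large enough. For every $S$-round algorithm with budget $Q$ run on (5), with probability at least $1/2$ every marginal $\bar x^\alpha$ is early.*

*Proof.* We may assume that the algorithm respects its budget and query region whatever answers it receives. All queries and outputs then satisfy $\|x^\alpha\|_1\le\|x\|_1\le1+2Q$.

Consider a *truncated run*. In phase $t$, its oracles omit from $g^\alpha_j$ and $\varphi^\alpha$ all terms with index above $k_\alpha(t)=1+\lfloor t/r_\alpha\rfloor$.

Fix a block, an agent $i$ and a phase $t$. Drop the index $\alpha$ and put $k=k(t)$. Let $\iota$ be the type that (B2) gives for $i$, and let $U=V_{\iota,k}\cup V_{>k}$. Condition on the seed, on the other blocks, and on all classes of this block outside $U$. This determines the set $U$. It also determines everything agent $i$ sees in the truncated run through phase $t$, for the following two reasons.

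- The forms $u_{j,k'}$ with $k'<k$ and $A_{k'}$ with $k'\le k$ depend only on the classes in levels below $k$.
- The form $u_{j,k}$ is first used in phase $(k-1)r\ge t-r+1$. It can affect agent $i$ by phase $t$ only if $\operatorname{dist}(i,j)<r$. In that case its coefficients vanish on $U$, so it is determined.

Under this conditioning, $V_{>k}$ is a uniformly random subset of $U$ of a fixed size. It contains each element with probability at most $|V_{>k}|/|V_{\iota,k}|\le2m/H$. Every query or output $x$ of agent $i$ in phase $t$ is determined, so the expected absolute mass of $x^\alpha$ on $V_{>k}$ is at most $2m(1+2Q)/H$.

Apply Markov's inequality and a union bound over blocks, agents, phases and queries. For $H$ polynomially large in $m,Q,S$, the $\Lambda_\alpha$ and the number of blocks, with probability at least $1/2$ each such mass is at most $\delta_\alpha/\Lambda_\alpha$.

On this event, every omitted term has its argument in $[-\delta_\alpha,\delta_\alpha]$, so its value and gradient vanish. By induction over the calls, the true run equals the truncated run. Since $k_\alpha(S)=K_0^\alpha$, averaging the outputs finishes the proof. □

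A factorization of $M$ places the instance in a prescribed geometry. Write $\ell_2^n(E)$ for the $\ell_2$-sum of $n$ copies of $E$.

**Lemma 7.** *Suppose that a block has $M_{\iota j}=\langle b_j,a_\iota\rangle$, with $a_\iota\in\ell_2^n(E)$, $\|a_\iota\|\le1$ and $\|b_j\|_*\le\Lambda\le8$. Let $s>0$ satisfy $ms\nu_j\le1$ for all $j$. Then for $S\ge\Delta$,*
$$\mathrm{Err}^{\rm c}_E(S)=\Omega(sr/S),\qquad\mathrm{Err}^{\rm nc}_E(S)=\Omega\big(\min\{s,\sqrt{sr/S}\}\big).$$

*Proof.* Use (5) with this block alone, taking $w=0$ in the convex case and $w=1$ otherwise. Define the $E$-norm
$$\|x\|^2=\sum_k\Big\|\sum_\iota x(V_{\iota,k})a_\iota\Big\|^2+\frac1K\sum_kA_k(x)^2+\|x\|_2^2.$$
It satisfies (3), and every vertex has norm at most $\sqrt3$. So the assumptions hold with $L=65$ and $D=2\sqrt3$, for every partition. Lemmas 5 and 6 bound the expected error over a random partition. Some fixed partition is at least as bad. □

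The next lemma extracts blocks from an arbitrary network.

**Lemma 8.** *(i) There are finitely many blocks with $\Lambda_\alpha=2$, and weights $s_\alpha>0$ with $s_0=1$, such that for all $j$ and all $\tau>0$,*
$$\sum_\alpha ms_\alpha\nu_j^\alpha\le\frac32,\qquad\psi(\tau)\le16\sum_\alpha s_\alpha\min\{1,r_\alpha/\tau\}.$$
*In particular, $\mu\le16\sum_\alpha s_\alpha r_\alpha$.*

*(ii) Some two-set block has $sr=\Omega(\mu/\log m)$.*

*Proof.* (i) Let $r_0\ge1$ be the least radius of a ball containing more than $m/2$ agents. Let $B_0$ be such a ball, with center $o$. For each $i$, the fraction $\pi_i$ of agents at distance at least $r_0$ from $i$ is at least $1/2$. Block $0$ has $I=[m]$, uniform $\nu$, radius $r_0$, and
$$M_{ij}=\mathbf 1[\operatorname{dist}(i,j)\ge r_0]/\pi_i.$$

For $\alpha\ge1$, let $B_\alpha=\{j:2^{\alpha+1}r_0\le\operatorname{dist}(o,j)<2^{\alpha+2}r_0\}$. If it is nonempty, take the two-set block of $B_0$ and $B_\alpha$. It has weight $s_\alpha=|B_\alpha|/m$ and radius $r_\alpha\ge2^{\alpha-1}r_0$.

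Block $0$ contributes $1$ to the first sum. The others contribute at most $\sum_{\alpha\ge1}s_\alpha\le1/2$ if $j\in B_0$, exactly $1/2$ if $j$ lies in some $B_\alpha$ with $\alpha\ge1$, and zero otherwise.

By the triangle inequality, $\psi(\tau)\le\frac2m\sum_j\min\{1,\operatorname{dist}(o,j)/\tau\}$. Agents in $B_\alpha$ with $\alpha\ge1$ are within distance $8r_\alpha$ of $o$, and all others are within distance $4r_0$. This gives the second inequality. Taking $\tau=\Delta$ gives the bound on $\mu$.

(ii) There are at most $\log_2m$ blocks with $\alpha\ge1$. If $r_0<\mu/32$, one of them has $s_\alpha r_\alpha\ge\mu/(32\log_2m)$.

Otherwise we use the region growing of Leighton & Rao (1999), with $\beta=r_0/(2\log_{3/2}m)$. Pick a remaining agent, and let $N_l$ be the set of remaining agents within distance $l\beta$ of it in $G$. Take the least $l\ge0$ with $|N_{l+1}|\le\frac32|N_l|$; then $l\le\log_{3/2}m$. Record $N_l$ as a cluster, delete $N_{l+1}$, and repeat.

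The clusters contain at least $2m/3$ agents in total and are pairwise more than $\beta$ apart. Each lies in a ball of radius below $r_0$, so it has at most $m/2$ agents. If some cluster has at least $m/6$ agents, let $B$ be that cluster. Otherwise add clusters to $B$ until its size first reaches $m/6$. In both cases the union $B'$ of the other clusters has at least $m/6$ agents. The resulting block has $s\ge1/6$ and $r\ge\beta/2$. □

Finally, the failure of linear gossip produces a block.

**Lemma 9.** *If $G$ is vertex-transitive, there is a block with $r=R_E$, $\Lambda=8$ and uniform $\nu$ that has a factorization as in Lemma 7.*

*Proof.* We first show that every $P$ of range $R_E-1$ has $\|P-J\|_E>1/8$. Suppose not. Averaging $P$ over the automorphism group $\Gamma$ preserves its range and does not increase $\|P-J\|_E$. After averaging, all row and column sums equal one number $\sigma$. Testing on constant vectors gives $|\sigma-1|\le1/8$. Adding $1-\sigma$ to each diagonal entry yields a matrix of range $R_E-1$ satisfying (2), a contradiction.

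Let $\mathcal K$ be the set of matrices $M_{ij}=\langle b_j,a_i\rangle$, where $a_i\in\ell_2^n(E)$, $b_j\in\ell_2^n(E^*)$, $|\mathbf a|\le1$, $|\mathbf b|\le1$, and $n$ is arbitrary. This set is symmetric, and weighted direct sums show that it is convex. Under the pairing $\langle N,M\rangle=\frac1m\sum_{i,j}N_{ji}M_{ij}$, its support function is $\|N\|_E$. So its closure is the dual unit ball. As a convex set in finite dimension, $\mathcal K$ contains the interior of that ball.

The distance from $J$ to the subspace of matrices of range $R_E-1$ exceeds $1/8$. By Hahn–Banach, some $M$ of dual norm below $1$ annihilates this subspace and has $\langle J,M\rangle=1/8$. Thus $M\in\mathcal K$, its entries have mean $1/8$, and $M_{ij}=0$ whenever $\operatorname{dist}(i,j)<R_E$.

Take a factorization $\mathbf a,\mathbf b$ of $M$, and put
$$a_i'=|\Gamma|^{-1/2}(a_{\pi(i)})_{\pi\in\Gamma},\qquad b'_j=8|\Gamma|^{-1/2}(b_{\pi(j)})_{\pi\in\Gamma}.$$
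By transitivity, $\|a_i'\|\le1$, $\|b'_j\|_*\le8$, and every row of $M'_{ij}=\langle b_j',a_i'\rangle$ has mean $1$. Automorphisms preserve distances, so $M'_{ij}=0$ whenever $\operatorname{dist}(i,j)<R_E$. Hence (B1) holds, and (B2) holds with $\iota=i$. □

## C Proof of Theorem 1

*Upper bounds.* For (a), run Algorithm 1 with $T=S-2\Delta\ge S/2$ and $\eta_t=2/(t+2)$. Lemmas 1 and 2 give normalized error at most $(16\mu+2)/(T+2)\le40\mu/S$.

For (b), run Algorithm 2 with the same steps and $T=\lfloor(S-2\Delta)/(2R_E)\rfloor\ge S/(8R_E)$. Lemmas 1 and 3 give normalized error at most $14/(T+2)$. The local iterates are affine combinations of points of $\mathcal X$, with coefficients that depend only on $P$ and the steps. So the budget is finite and independent of the instance.

*Lower bound (a).* Use (5) with the blocks and weights of Lemma 8(i), and with $w_\alpha=0$. Taking marginals does not increase the $\ell_1$ norm. Hence each $f_j$ is convex and $6$-smooth in $\ell_1$, and $0\le f\le3$ on $\mathcal X$. The assumptions hold with $L=6$ and $D=2$. This norm does not depend on the partitions, so disclosing it reveals nothing. By Lemmas 5 and 6, with probability at least $1/2$,
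$$f(\bar x)-f^*\ge\sum_\alpha\frac{s_\alpha r_\alpha}{16S}\ge\frac\mu{256S}.$$
Some fixed choice of partitions therefore has expected error at least $\mu/(512S)$.

*Lower bound (b).* Apply Lemma 7 with $s=1$ to the block of Lemma 9.

*Lower bound (c).* A two-set block factors through $\mathbb R^2\subset\ell_2^2(E)$. Take orthonormal $a_1,a_2$, and let $b_j$ equal $2a_1$ on $B$, $2a_2$ on $B'$, and zero elsewhere. Extend these functionals by Hahn–Banach. Now apply Lemma 7 to the block of Lemma 8(ii). □

## D Proof of Theorem 2

*Upper bounds.* Use the values of $T$ from Appendix C. For (a), take $\eta=1/\tau$. Since $\psi(\tau)\ge1/(2\tau)$ for $\tau\ge1$, Lemmas 1 and 2 bound the normalized error by $2\tau/S+3\psi(\tau)$. For (b), take $\eta=T^{-1/2}$. Lemmas 1 and 3 give the bound $9/(2\sqrt T)$.

*Lower bound (a).* Take the blocks and weights of Lemma 8(i). Since $s_0=1$, the intermediate value theorem gives $\tau\ge1$ with
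$$\frac\tau S=\theta,\qquad\text{where }\theta=\sum_\alpha\theta_\alpha\text{ and }\theta_\alpha=s_\alpha\min\{1,r_\alpha/\tau\}.$$
Use (5) with $w_\alpha=\theta_\alpha/\theta$. These weights sum to $1$, so the assumptions hold in $\ell_1$ with $L=7$ and $D=2$. For each block, $s_\alpha\ge\theta_\alpha$ and
$$\frac{s_\alpha w_\alpha r_\alpha}{32S}=\frac{s_\alpha r_\alpha\theta_\alpha}{32\tau}\ge\frac{\theta_\alpha^2}{32}.$$
By Lemmas 5 and 6, $\operatorname{gap}(\bar x)\ge\theta/192$ with probability at least $1/2$. Lemma 8(i) gives $\tau/S+\psi(\tau)\le17\theta$, which proves the bound.

It remains to evaluate the minimum when $S\ge\Delta^2/\mu$. For $\tau\ge\Delta$, the expression equals $\tau/S+\mu/\tau$. Its minimum $2\sqrt{\mu/S}$ is attained at $\tau=\sqrt{\mu S}\ge\Delta$. For $\tau<\Delta$, the expression is at least $\psi(\Delta)=\mu/\Delta\ge\sqrt{\mu/S}$.

*Lower bounds (b) and (c).* Apply Lemma 7 to the same blocks as in Appendix C. In (b), $s=1$ and $r=R_E\le S$. In (c), $r/s\le m\Delta\le S$. In both cases $\min\{s,\sqrt{sr/S}\}=\sqrt{sr/S}$, which gives the stated bounds. □
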